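# Optimal Variance of Diagonal Fisher Information Matrix Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal Fisher information of a neural network is usually estimated from a small number $N$ of backward passes. Soen and Sun bound the variance of the Monte Carlo estimator by the fourth power of a gradient norm times a factor of order $1/N$. We determine the smallest factor that any unbiased estimator can achieve with $N$ passes, including adaptive and nonlinear ones. It is given by a water-filling formula in the spectrum of the output Fisher matrix. The formula is correct up to absolute constants for every spectrum and every $N$, and it is asymptotically exact as an explicit effective dimension grows. For classification, the optimal worst-case factor is $(8/27+o(1))N^{-3}$. Allowing bias does not improve the leading term, and neither do Hessian-vector products when the number of parameters is large.

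## 1 Settings

Consider a neural network $h_\theta(x)\in\mathbb R^T$ with parameters $\theta\in\mathbb R^d$ and exponential family output

$$p(y\mid x;\theta)=p_0(y)\exp\big(t(y)^\top h_\theta(x)-F(h_\theta(x))\big).$$

Fix $x$ and $\theta$. Write $\partial_ih=\partial h_\theta(x)/\partial\theta_i$ and $\Sigma=\operatorname{Cov}(t(y)\mid x)$. The diagonal of the conditional Fisher information matrix (FIM) is

$$\mathcal I(\theta_i\mid x)=\partial_ih^\top\,\Sigma\,\partial_ih .\tag{1}$$

The matrix $\Sigma$ is known once the network has been evaluated. The expensive object is the Jacobian $J=(\partial_1h,\dots,\partial_dh)$, since a backward pass returns only one product $J^\top u$.

Soen and Sun (2024) study two estimators of (1) based on $N$ sampled labels. The first, $\hat{\mathcal I}_1$, averages squared scores. The second, $\hat{\mathcal I}_2$, averages negative second derivatives of the log-likelihood. Their main theorem (Theorem 4.1 there) gives the guarantees

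$$\operatorname{Var}\hat{\mathcal I}_1(\theta_i\mid x)\le\frac{\tilde\lambda_{\max}(\mathcal M)}N\|\partial_ih\|^4,\qquad \operatorname{Var}\hat{\mathcal I}_2(\theta_i\mid x)\le\frac{\lambda_{\max}(\Sigma)}N\|\partial_i^2h\|^2,\tag{2}$$

where $\tilde\lambda_{\max}(\mathcal M)=\max_{\|v\|=1}\operatorname{Var}\big[(v^\top(t-\mathbb Et))^2\big]$. The first estimator spends one backward pass per label. The second requires an exact Hessian diagonal.

The first factor in (2) is attained by $\hat{\mathcal I}_1$, so lowering it requires a better use of the $N$ passes. We find the best factor available at this cost, construct estimators that achieve it, and prove matching lower bounds. We then evaluate the result for regression and classification, and extend it to biased estimators such as the empirical Fisher.

## 2 Related Work

Closed forms for the variances of $\hat{\mathcal I}_1$ and $\hat{\mathcal I}_2$ are due to Soen and Sun (2021). The closest later work is Sun (2025), which replaces sampled labels by Hutchinson (1990) probes; see also Martens et al. (2012). With $N$ probes, its variance is at most $2\mathcal I(\theta_i\mid x)^2/N$, with equality for Gaussian probes. Sun also studies the biased estimator obtained by truncating the spectrum of $\Sigma$.

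These two ideas can be combined by *deflation*: evaluate the leading $k$ eigendirections exactly and probe the remainder. This is standard in trace and diagonal estimation (Meyer et al., 2021; Baston and Nakatsukasa, 2022), so we count it as a known baseline. Table 1 compares the guarantees. Lower bounds for trace estimation appear in Wimmer et al. (2014) and Meyer et al. (2021). We know of no earlier lower bound for (1) that matches an upper bound for every spectrum.

Benzing et al. (2019) and Barnes et al. (2025) find unbiased low-rank approximations of a known matrix with least expected Frobenius error. Like Benzing et al., we use rescaled random projections with a prescribed mean. Our criterion is the variance of every quadratic form, and it leads to different weights and projections.

Several ingredients have classical antecedents. Our weights have the shape of Pinsker's (1980) filter. Our effective dimension is the quantity used by Hájek (1964) in unequal probability sampling, and our random projection is a subspace analogue of the design of Sampford (1967). Bias is handled by the information inequality method of Hodges and Lehmann (1951), integrated as in the van Trees inequality (Gill and Levit, 1995).

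**Table 1.** Factors $c$ in the guarantee $\mathbb E(\hat{\mathcal I}-\mathcal I)^2\le c\|\partial_ih\|^4$ with $N$ passes. Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma$. The last two columns are asymptotic in $N$.

| Estimator | Factor $c$ | $\lambda_j=1/j$ | Worst classifier |
|---|---|---|---|
| Sampled labels (Soen and Sun) | $\tilde\lambda_{\max}(\mathcal M)/N$ | $\propto N^{-1}$ | $\Theta(N^{-1})$ |
| Gaussian probes (Sun) | $2\lambda_1^2/N$ | $2N^{-1}$ | $\Theta(N^{-1})$ |
| Truncation (Sun; biased) | $\lambda_{N+1}^2$ | $N^{-2}$ | $\Theta(N^{-2})$ |
| Deflation with Gaussian probes | $\min_{k<N}2\lambda_{k+1}^2/(N-k)$ | $\frac{27}2N^{-3}$ | $O(N^{-3})$ |
| **Optimum (this paper)** | $(1+O(1/s))\,2\tau^2/s$, see (4) and (5) | $\frac32N^{-3}$ | $\frac8{27}N^{-3}$ |

## 3 Variance of Diagonal FIM Estimators at a Fixed Cost

Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_1,\dots,e_r$. We write $v_j=e_j^\top v$ and $z_+=\max\{z,0\}$. All proofs are in the supplementary material.

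An *$N$-pass estimator* knows the output distribution and may use random numbers. It accesses $J$ only through at most $N$ products $J^\top u_k$, where each probe $u_k$ may depend measurably on earlier answers. It returns arbitrary measurable estimates $\hat{\mathcal I}(\theta_i\mid x)$ for $i=1,\dots,d$. It is *unbiased* if it is unbiased for every $J$. It has *factor $c$* if

$$\mathbb E\big(\hat{\mathcal I}(\theta_i\mid x)-\mathcal I(\theta_i\mid x)\big)^2\le c\,\|\partial_ih\|^4\qquad\text{for all }J\in\mathbb R^{T\times d}\text{ and all }i.\tag{3}$$

Let $\mathcal R_N$ be the infimum of $c$ over unbiased $N$-pass estimators. In this notation, (2) gives $\mathcal R_N\le\tilde\lambda_{\max}(\mathcal M)/N$.

Our upper bounds use *probe estimators* $\sum_{k=1}^N(u_k^\top\partial_ih)^2$. Their probes are drawn independently of $J$, with $\mathbb E\sum_ku_ku_k^\top=\Sigma$, so the estimates are unbiased and nonnegative. If $N\ge r$, the probes $\sqrt{\lambda_j}e_j$ give $\mathcal R_N=0$. We therefore assume $1\le N<r$.

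Define the *water level* $\tau\in(0,\lambda_1)$ as the unique solution of

$$\sum_{j=1}^r\Big(1-\frac\tau{\lambda_j}\Big)_+=N.\tag{4}$$

Put $w_j=(1-\tau/\lambda_j)_+$, $\rho_j=1-w_j$ and $a_j=w_j\rho_j$, and set

$$s=\sum_ja_j,\qquad\gamma=\frac2s\sum_ja_j^2,\qquad\Lambda_N=\frac{2\tau^2}s.\tag{5}$$

We call $s>0$ the *effective dimension*.

**Lemma 3.1.** *We have $\gamma\le\min\{1/2,s\}$ and*

$$\Lambda_N=\min_{\mu}\frac{2\mu^2}{N-\sum_j(1-\mu/\lambda_j)_+^2},$$

*where $\mu>0$ ranges over values with a positive denominator. In particular, $\Lambda_N\le2\lambda_{k+1}^2/(N-k)$ for all $0\le k<N$.*

Thus $\Lambda_N$ never exceeds the deflation factor in Table 1, and the gap can be arbitrarily large. If the spectrum consists of $N$ ones followed by a single $\epsilon<1$, the deflation factor is $2/N$, whereas $\Lambda_N=2/(N^2-N+2N/\epsilon)\le\epsilon/N$.

## 4 Optimal Variance Bounds

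Our upper bounds involve the Fisher information with its spectrum clipped at the water level:

$$\mathcal I_\tau(v)=\sum_{j=1}^r\min\{\lambda_j,\tau\}\,v_j^2\;\le\;\min\{\tau\|v\|^2,\ v^\top\Sigma v\}.$$

**Theorem 4.1.** *For every $\Sigma$, every $d\ge1$ and every $1\le N<r$,*

$$\frac{2\tau^2}{s+\gamma}\;\le\;\mathcal R_N\;\le\;\min\Big\{\frac{48\tau^2}s,\ \frac{2\tau^2}{(s-4)_+}\Big\}.\tag{6}$$

*Hence $\frac12\Lambda_N\le\mathcal R_N\le24\Lambda_N$ and $|\mathcal R_N/\Lambda_N-1|\le100/s$. More precisely, there is an explicit probe estimator with*

$$\operatorname{Var}\hat{\mathcal I}(\theta_i\mid x)\le\frac{48}s\,\mathcal I_\tau(\partial_ih)^2,\tag{7}$$

*and, if $s>4$, there is a probe estimator with*

$$\operatorname{Var}\hat{\mathcal I}(\theta_i\mid x)\le\frac2{s-4}\,\mathcal I_\tau(\partial_ih)^2.\tag{8}$$

The fourth-moment tensor in (2) does not appear: the optimum depends on the output family only through the spectrum of $\Sigma$. The water level also replaces the largest eigenvalue. Since $\tau$ falls as $N$ grows, the variance can decay much faster than $1/N$.

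The estimator in (7) is constructed as follows. For a partition of $\{1,\dots,r\}$ into groups $G$, put

$$\rho_G=\sum_{j\in G}\rho_j,\qquad n=\#\{\text{groups}\}-(r-N).$$

Call a group *light* if $\rho_G<1/4$.

1. Start from singletons. While two light groups exist, merge them.
2. If a light group remains and $n\ge2$, merge it with any other group.
3. Draw independent uniform signs $\epsilon_j$ and form the orthonormal vectors $o_G=\sum_{j\in G}\epsilon_j\sqrt{\rho_j/\rho_G}\,e_j$.
4. Take $N-n$ vectors completing the $o_G$ to an orthonormal basis of the range of $\Sigma$. Add the $n$ vectors $n^{-1/2}\sum_G\xi_{kG}\,o_G$, $k=1,\dots,n$, with fresh independent uniform signs $\xi_{kG}$. The probes are these $N$ vectors multiplied by $\Sigma^{1/2}$.

The construction needs $O(T^3)$ arithmetic after an eigendecomposition of $\Sigma$, independently of $d$.

The lower bound survives when forward-mode differentiation is also available.

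**Theorem 4.2.** *Suppose an unbiased estimator with factor $c$ uses at most $N$ products $J^\top u$ and at most $L$ products $Jz$, adaptively and in any order. Then*

$$c\ge\frac{2\tau^2}{s+\gamma}\Big(1-\frac{2rL}{sd}\Big).$$

**Remark 4.3.** If $h$ is affine in $\theta$, then (2) gives zero variance for $\hat{\mathcal I}_2$. This relies on having the exact Hessian diagonal. Every $J$ arises from an affine $h$. For such $h$, a Hessian-vector product of a loss $\ell(h)$ equals $J^\top(\nabla^2\ell)Jz$, which costs one product of each kind. So Theorem 4.2, with $L=N$, applies to any unbiased method using $N$ gradients or Hessian-vector products in total. When $d\gg rN/s$, the lower bound in (6) is essentially unchanged, even if a term proportional to $\|\partial_i^2h\|^2$ is added to (3).

**Joint FIM Estimators.** For a minibatch $x_1,\dots,x_B$, stack the outputs and let $\Sigma$ be block diagonal. Then (1) becomes $\sum_b\mathcal I(\theta_i\mid x_b)$, and one product $J^\top u$ is one backward pass through the batch. Both theorems apply unchanged. Sampling the inputs adds a variance term common to all conditionally unbiased estimators, by the total variance argument of Soen and Sun (2024, Theorem 4.7).

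## 5 Case Studies

**Regression: Isotropic Gaussian Distribution.** Here $\Sigma=I_T$, and the factor in (2) is $2/N$. The lower bound in (6) is exact in this case. The same calculation settles the relative variance for every output family.

**Proposition 5.1.** *For $\Sigma=I_T$ and $N<T$,*

$$\mathcal R_N=\frac{2(T-N)}{N(T+2)}.$$

*For any $\Sigma$ of rank $r>N$, the least $c$ for which an unbiased $N$-pass estimator satisfies $\operatorname{Var}\hat{\mathcal I}(\theta_i\mid x)\le c\,\mathcal I(\theta_i\mid x)^2$ for all $J$ and $i$ is $2(r-N)/(N(r+2))$.*

The optimal estimator here is the classical projection onto a uniformly random subspace. The proposition shows that no adaptive or nonlinear unbiased method improves on it.

**Classification: Categorical Distribution.** Let $\sigma$ be the softmax output, so that $\Sigma=\operatorname{Diag}(\sigma)-\sigma\sigma^\top$. Soen and Sun (2024, Theorem 5.2) bound the first factor in (2) by $2\min\{\sigma_{\max},1-\|\sigma\|^2\}/N$.

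**Theorem 5.2.** *For any number of classes, any $\sigma$ and any $N\ge1$,*

$$\mathcal R_N\le(1-\|\sigma\|^2)^2\,\min\Big\{\frac{64}{9N^3},\ \frac8{27N^3}+\frac{200}{N^4}\Big\}.$$

*For $N<r$, the explicit estimator in (7) satisfies the first of these bounds. The constant $8/27$ is optimal: the uniform distribution on $\lceil3N/2\rceil+1$ classes has $\mathcal R_N=\frac8{27}N^{-3}+O(N^{-4})$.*

**Power-Law Spectra.** The water-filling formula also gives exact asymptotics for decaying spectra.

**Corollary 5.3.** *Fix $\alpha>0$. If $\lambda_j=j^{-\alpha}$ for $j\le r$ and $r\ge2(1+1/\alpha)N$, then as $N\to\infty$,*

$$\mathcal R_N\sim2(2\alpha+1)\Big(\frac\alpha{\alpha+1}\Big)^{2\alpha}N^{-2\alpha-1}.$$

For $\alpha=1$, this is one ninth of the optimally tuned deflation factor in Table 1.

## 6 Relationship with the Empirical Fisher and Other Biased Estimators

The empirical Fisher with $N$ given labels is a biased $N$-pass estimator, and so is rank-$N$ truncation. When the effective dimension is large, bias gives no gain at leading order.

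**Theorem 6.1.** *Suppose an estimator with factor $c$, biased or not, uses at most $N$ products $J^\top u$ and at most $L$ products $Jz$. Then*

$$c\ge\frac{2\tau^2}{s+\gamma}\Big(1-\frac{2rL}{sd}-\frac{13}{s^{1/3}}\Big).$$

Taking $L=0$ shows that $\Lambda_N$ is also the asymptotically optimal mean squared error factor as $s\to\infty$. In the extremal example of Theorem 5.2 and in Corollary 5.3, $s$ grows linearly with $N$. Their leading constants are therefore optimal among all $N$-pass estimators.

## 7 Conclusion

We have replaced the factor $\tilde\lambda_{\max}(\mathcal M)/N$ of Soen and Sun by the optimal factor at the same number of backward passes, namely $2\tau^2/s$ up to the errors in Theorem 4.1. For bounded $s$ and general spectra, the optimum is determined only up to an absolute constant. The estimator in (8) is a limit of explicit samplers, and we make no claim about sampling it efficiently. The lower bounds treat the network as a black box, so they do not restrict methods that use its architecture, such as closed forms for the last layer.

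# Supplementary Material

We identify the range of $\Sigma$ with $\mathbb R^r$ through $e_1,\dots,e_r$. All probes and all Jacobian columns constructed below lie in this range.

## A Proof of Lemma 3.1

We have $\gamma\le2\max_ja_j\le1/2$. Fix $j$, and let $S$ be a sum of independent Bernoulli variables with means $w_k$, $k\ne j$. It is integer valued, with mean $N-w_j$ and variance $s-a_j$. Therefore

$$0\le\mathbb E(S-N)(S-N+1)=s-2a_j,$$

which gives $\gamma\le s$.

For $y>0$, let $\Phi(y)=Ny^2-\sum_j(y-1/\lambda_j)_+^2$. The expression to be minimized is $2/\Phi(1/\mu)$. The derivative

$$\Phi'(y)=2y\Big[N-\sum_j\big(1-1/(y\lambda_j)\big)_+\Big]$$

is positive for $y<1/\tau$ and negative for $y>1/\tau$. Hence $\max\Phi=(N-\sum_jw_j^2)/\tau^2=s/\tau^2$. For the last claim, take $\mu=\lambda_{k+1}$, which makes the denominator at least $N-k$. ∎

## B Proof of the Lower Bound in (6) and of Theorems 4.2 and 6.1

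Consider an estimator with finite factor $c$, using at most $N$ backward and $L$ forward products. Write $f_i$ for its $i$-th output and $\phi_i=\mathcal I(\theta_i\mid x)$. Let $b_i(J)=\mathbb E[f_i\mid J]-\phi_i$ be its bias. By (3), $|b_i|\le\sqrt c\,\|\partial_ih\|^2$.

### B.I A family of random Jacobians

Let $m$ be the number of positive $w_j$. For $\nu\ge0$, define the $m\times m$ matrices

$$W(\nu)=\operatorname{Diag}\Big(\frac{w_je^\nu}{\rho_j+w_je^\nu}\Big)_{j\le m},\qquad\Gamma(\nu)=\operatorname{Diag}(\lambda_j^{-1})_{j\le m}\,W(\nu).$$

Then $W'(\nu)=W(\nu)(I-W(\nu))$ and $w_j\le W(\nu)_{jj}\le\min\{1,e^\nu w_j\}$.

Fix $\ell\ge0$ and $\nu_1,\dots,\nu_d\in[0,\ell]$. Take $\partial_ih=\Gamma(\nu_i)^{1/2}g_i$, supported on the first $m$ coordinates, with independent $g_i\sim\mathcal N(0,I_m)$. Expectations now include this randomness. With $W_i=W(\nu_i)$, we have $\phi_i=g_i^\top W_ig_i$. Since $w_j/\lambda_j=a_j/\tau$, (3) gives

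$$\mathbb E(f_i-\phi_i)^2\le c\big[(\operatorname{tr}\Gamma(\nu_i))^2+2\operatorname{tr}(\Gamma(\nu_i)^2)\big]\le c\,e^{2\ell}\,\frac{s(s+\gamma)}{\tau^2}.\tag{9}$$

### B.II What the queries reveal

Let $\mathcal T$ be the $\sigma$-field generated by the estimator's random seed and all answers. Put $S_i=\mathbb E[\|g_i\|^2\mid\mathcal T]$. We claim that

$$\frac1d\sum_i\operatorname{Var}S_i\le2N+\frac{4rL}d.\tag{10}$$

Every answer is a list of linear functionals of $g=(g_1,\dots,g_d)$. Let $\Pi$ be the orthogonal projection onto the span of all these functionals. Given $\mathcal T$, the law of $g$ is $\mathcal N(\Pi g,I-\Pi)$. This standard fact follows by induction: given the past, the next functional is fixed, and ordinary Gaussian conditioning applies.

A backward product reveals one functional of each $g_i$. A forward product reveals $m$ functionals of $g$. Hence

$$\Pi=\bigoplus_i\Pi_i+\Pi',$$

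where $\Pi_i$ and $\Pi'$ are orthogonal projections of ranks at most $N$ and $mL$, respectively. The conditional covariance of $g_i$ is $C_i=I_m-\Pi_i-\Pi'_{ii}$, where $\Pi'_{ii}\succeq0$ is the $i$-th diagonal block of $\Pi'$.

The squared norm of a $\mathcal N(\mu,C)$ vector has variance $2\operatorname{tr}C^2+4\mu^\top C\mu$. Expanding $C_i^2$ therefore gives

$$\operatorname{Var}(\|g_i\|^2\mid\mathcal T)\ge2\operatorname{tr}C_i^2\ge2(m-N)-4\operatorname{tr}\Pi'_{ii}.$$

Since $\operatorname{Var}\|g_i\|^2=2m$, the law of total variance yields $\operatorname{Var}S_i\le2N+4\,\mathbb E\operatorname{tr}\Pi'_{ii}$. Summing over $i$ and using $\operatorname{tr}\Pi'\le rL$ proves (10).

### B.III An information inequality

Let $\beta_i(\nu_1,\dots,\nu_d)=\mathbb Eb_i$. From $\mathbb E[f_i\mid J]=\phi_i+b_i$ and $\operatorname{Var}\phi_i=2\operatorname{tr}W_i^2$, we get

$$\mathbb E(f_i-\phi_i)^2=\beta_i^2+\operatorname{Var}f_i-2\operatorname{tr}W_i^2-2\operatorname{Cov}(b_i,\phi_i).$$

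Also $\operatorname{Var}f_i\ge2\operatorname{Cov}(f_i,S_i)-\operatorname{Var}S_i$. As $f_i$ is $\mathcal T$-measurable,

$$\operatorname{Cov}(f_i,S_i)=\operatorname{Cov}(f_i,\|g_i\|^2)=2\operatorname{tr}W_i+\operatorname{Cov}(b_i,\|g_i\|^2).$$

The derivative in $\nu_i$ of the log-density of $J$ is $\frac12\big[g_i^\top(I-W_i)g_i-\operatorname{tr}(I-W_i)\big]$. The quadratic growth bound on $b_i$ justifies differentiation under the integral, so

$$\operatorname{Cov}(b_i,\|g_i\|^2-\phi_i)=2\,\frac{\partial\beta_i}{\partial\nu_i}.$$

Combining these relations,

$$\mathbb E(f_i-\phi_i)^2\ge\beta_i^2+4\frac{\partial\beta_i}{\partial\nu_i}+\operatorname{tr}(4W_i-2W_i^2)-\operatorname{Var}S_i .$$

The function $4w-2w^2$ increases on $[0,1]$. Thus the trace is at least $4N-2\sum_jw_j^2=2N+2s$. Averaging over $i$ and using (9) and (10), we obtain

$$c\,e^{2\ell}\frac{s(s+\gamma)}{\tau^2}\ \ge\ 2s-\frac{4rL}d+\frac1d\sum_i\Big(\beta_i^2+4\frac{\partial\beta_i}{\partial\nu_i}\Big).\tag{11}$$

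For an unbiased estimator, every $\beta_i$ vanishes identically. Taking $\ell=0$ proves Theorem 4.2. The case $L=0$ is the lower bound in (6).

### B.IV Removing unbiasedness

Let $\ell>0$. Integrate (11) against $\prod_i\psi(\nu_i)$, where $\psi(\nu)=\frac2\ell\sin^2(\pi\nu/\ell)$ is a density on $[0,\ell]$. It vanishes at both endpoints. Integrating by parts in $\nu_i$ and completing the square gives

$$\int\Big(\beta_i^2+4\frac{\partial\beta_i}{\partial\nu_i}\Big)\psi=\int\big(\beta_i^2\psi-4\beta_i\psi'\big)\ge-4\int\frac{\psi'^2}\psi=-\frac{16\pi^2}{\ell^2}.$$

Choosing $\ell=(8\pi^2/s)^{1/3}$, we find

$$c\ge\frac{2\tau^2}{s+\gamma}\,e^{-2\ell}y,\qquad y=1-\frac{2rL}{sd}-\ell .$$

For every $y\le1$ we have $e^{-2\ell}y\ge y-2\ell$. Since $3\ell\le13s^{-1/3}$, Theorem 6.1 follows. ∎

## C Proof of (7)

Because $\sum_j\rho_j=r-N$, every partition satisfies $n=\sum_G(1-\rho_G)$. Put $s_G=\sum_{j\in G}a_j$, so that $s_G\le\rho_G$.

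After Step 1, every group satisfies

$$1-\rho_G\ge s_G.\tag{12}$$

For a singleton, this says $w_j\ge a_j$. Any other group is the union of two light groups, so $\rho_G<1/2$ and (12) follows. Summing gives $n\ge s>0$. As $n$ is an integer, $n\ge1$. Step 2 preserves this, so the construction is well defined.

Let $v$ be the projection of $\partial_ih$ onto the range of $\Sigma$. Set $z=\Sigma^{1/2}v$ and $z_G=o_G^\top z$. The estimate equals

$$\|z\|^2-\sum_Gz_G^2+\frac1n\sum_{k=1}^n\Big(\sum_G\xi_{kG}z_G\Big)^2.$$

Given the signs $\epsilon_j$, it has mean $\|z\|^2=\mathcal I(\theta_i\mid x)$ and variance $\frac2n\sum_{G\ne G'}z_G^2z_{G'}^2$, summed over ordered pairs. The $z_G$ are independent, with $\mathbb Ez_G^2=q_G/\rho_G$ and $q_G=\sum_{j\in G}\rho_j\lambda_jv_j^2$. Since $\rho_j\lambda_j=\min\{\lambda_j,\tau\}$, we have $\sum_Gq_G=\mathcal I_\tau(v)$. Therefore

$$\operatorname{Var}\hat{\mathcal I}(\theta_i\mid x)=\frac2n\sum_{G\ne G'}\frac{q_Gq_{G'}}{\rho_G\rho_{G'}}\le\frac{2\,\mathcal I_\tau(v)^2}{n\min_{G\ne G'}\rho_G\rho_{G'}}.$$

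It remains to show that the denominator is at least $s/24$. There are three cases.

- **No light group remains after Step 1.** Then $n\ge s$, and all products $\rho_G\rho_{G'}$ are at least $1/16$.
- **A merge occurs in Step 2.** The light group had $1-\rho_G\ge s_G+1/2$. Summing (12) before the merge shows that the final $n$ satisfies $n+1\ge s+1/2$. Hence $s\le n+1/2\le3n/2$. No light group remains, so the denominator is at least $(2s/3)/16=s/24$.
- **A light group $G_0$ remains and $n=1$.** Then $\sum_{G\ne G_0}(1-\rho_G)=\rho_{G_0}$, and the terms are nonnegative by (12). So every other group has $\rho_G>3/4$. Moreover $s\le2\rho_{G_0}$, by (12) and $s_{G_0}\le\rho_{G_0}$. All products are at least $\frac34\rho_{G_0}\ge3s/8$. ∎

## D Proof of (8) and Completion of Theorem 4.1

**Lemma D.1.** *Let $W$ be an $r\times r$ diagonal matrix with diagonal entries in $(0,1)$ and integer trace $N$. Put $A=W(I-W)$, and suppose $s=\operatorname{tr}A>4$. There is a random orthogonal projection $P$ of rank $N$ with $\mathbb EP=W$ and*

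$$\operatorname{Var}(z^\top Pz)\le\frac2{s-4}(z^\top Az)^2\qquad\text{for all }z\in\mathbb R^r.$$

*Proof.* For an orthogonal projection $P$ of rank $N$, write

$$Q=I-P,\qquad X=P-W,\qquad R=I-2W,\qquad s_P=\operatorname{tr}(P(I-W))=\operatorname{tr}(QW).$$

Direct expansion gives

$$P(I-W)P+QWQ=A+X^2=2A+\tfrac12(RX+XR).\tag{13}$$

Taking traces,

$$s_P\ge s/2,\qquad s_P=s+\tfrac12\operatorname{tr}(RX).\tag{14}$$

*Step 1: a random walk on projections.* Let $Z$ be an $r\times r$ matrix of independent uniform signs, and set

$$Y=s_P^{-1/2}\,P(I-W)^{1/2}ZW^{1/2}Q .$$

Fix $z$, and put $\alpha=z^\top P(I-W)Pz$ and $\beta=z^\top QWQz$. Since $\mathbb E[ZMZ^\top]=(\operatorname{tr}M)I$ for any fixed $M$, we have

$$\mathbb E_ZYY^\top=P(I-W)P,\qquad\mathbb E_ZY^\top Y=QWQ,\qquad\mathbb E_Z(z^\top Yz)^2=\frac{\alpha\beta}{s_P}.$$

For $0<\varepsilon<1$, define one step of the walk by

$$P^+=e^\Omega Pe^{-\Omega},\qquad\Omega=\varepsilon(Y^\top-Y)+\varepsilon^2(WP-PW).$$

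The matrix $\Omega$ is skew-symmetric, so $P^+$ is again an orthogonal projection of rank $N$. Using $Y=PYQ$, the commutator expansion gives

$$P^+=P+\varepsilon(Y+Y^\top)+\varepsilon^2\big(Y^\top Y-YY^\top+QWP+PWQ\big)+O(\varepsilon^3).$$

By (14), the remainder is uniform in $P$ and $Z$. The coefficient of $\varepsilon$ has mean zero, and the coefficient of $\varepsilon^2$ has mean $W-P$. With $X^+=P^+-W$, it follows that

$$\mathbb E_Z[P^+-P]=-\varepsilon^2X+O(\varepsilon^3),\tag{15}$$

$$\mathbb E_Z\big[(z^\top X^+z)^2-(z^\top Xz)^2\big]=\varepsilon^2\Big(\frac{4\alpha\beta}{s_P}-2(z^\top Xz)^2\Big)+O(\varepsilon^3).\tag{16}$$

*Step 2: a variance identity.* Start the walk anywhere, with a fresh $Z$ at each step. Stop it at an independent uniform time in $\{0,\dots,K-1\}$, where $K=\lceil\varepsilon^{-3}\rceil$. By telescoping, the left sides of (15) and (16) have expectation $O(1/K)=O(\varepsilon^3)$ under the resulting law of $P$.

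The set of rank-$N$ projections is compact, so these laws converge weakly along a sequence $\varepsilon\to0$. From now on, let $P$ have the limit law, which does not depend on $z$. Divide (15) and (16) by $\varepsilon^2$ and pass to the limit. The functions involved are continuous, by (14), so

$$\mathbb EP=W,\qquad\mathbb E(z^\top Xz)^2=2\,\mathbb E\frac{\alpha\beta}{s_P}\quad\text{for every }z.\tag{17}$$

*Step 3: a self-bounding inequality.* Let $\kappa$ be the least constant such that $\|z^\top Xz\|_{L^2}\le\sqrt\kappa\,z^\top Az$ for all $z$. It is finite because $A\succ0$. Polarization gives

$$\|y^\top Xz\|_{L^2}\le\tfrac12\sqrt\kappa\,(y^\top Ay+z^\top Az).$$

Put $\omega=z^\top Az$. The matrix $R$ is diagonal with entries in $[-1,1]$, so

$$\|z^\top RXz\|_{L^2}\le\sqrt\kappa\,\omega,\qquad\|\operatorname{tr}(RX)\|_{L^2}\le\sum_j\|X_{jj}\|_{L^2}\le\sqrt\kappa\,s .$$

By (13) and (14),

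$$\alpha+\beta=\frac{2\omega}s\,s_P+\zeta,\qquad\text{where }\ \zeta=z^\top RXz-\frac\omega s\operatorname{tr}(RX).$$

Here $\mathbb Es_P=s$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le4\kappa\omega^2$. Using (17), the inequality $4\alpha\beta\le(\alpha+\beta)^2$ and $s_P\ge s/2$, we get

$$\mathbb E(z^\top Xz)^2\le\frac12\,\mathbb E\frac{(\alpha+\beta)^2}{s_P}=\frac{2\omega^2}s+\frac12\,\mathbb E\frac{\zeta^2}{s_P}\le\frac{2+4\kappa}s\,\omega^2 .$$

Thus $\kappa\le(2+4\kappa)/s$, which gives $\kappa\le2/(s-4)$. ∎

*Proof of (8).* Some of the weights $w_j$ may vanish, so we perturb them. For small $\eta>0$, let $w_j^\eta=(1-\eta)w_j+\eta N/r$ and $W_\eta=\operatorname{Diag}(w^\eta)$. These weights lie in $(0,1)$ and sum to $N$. Their effective dimension $s_\eta$ tends to $s>4$. Take $P_\eta$ from Lemma D.1 and set

$$B_\eta=\Sigma^{1/2}W_\eta^{-1/2}P_\eta W_\eta^{-1/2}\Sigma^{1/2}.$$

This matrix is positive semidefinite, has rank $N$ and mean $\Sigma$, and satisfies

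$$\operatorname{Var}(v^\top B_\eta v)\le\frac2{s_\eta-4}\Big(\sum_j(1-w_j^\eta)\lambda_jv_j^2\Big)^2\ \longrightarrow\ \frac{2\,\mathcal I_\tau(v)^2}{s-4}\qquad(\eta\to0).$$

In particular, its entries are bounded in $L^2$ as $\eta\to0$. A subsequence therefore converges in law to a positive semidefinite matrix $B$ of rank at most $N$. Uniform integrability gives $\mathbb EB=\Sigma$, and Fatou's lemma gives the limiting variance bound for every $v$. A spectral decomposition $B=\sum_{k=1}^Nu_ku_k^\top$ supplies the probes. ∎

*Completion of Theorem 4.1.* The upper bounds in (6) follow from (7), (8) and $\mathcal I_\tau(v)\le\tau\|v\|^2$. By Lemma 3.1, the lower bound gives $\mathcal R_N/\Lambda_N\ge\max\{1/2,\,1-1/(2s)\}$. If $s\le4.2$, then $\mathcal R_N/\Lambda_N-1\le23\le100/s$. If $s>4.2$, then $\mathcal R_N/\Lambda_N-1\le4/(s-4)\le84/s$. ∎

## E Proof of Proposition 5.1

Suppose all $r$ nonzero eigenvalues equal $\lambda$. Then $\tau=\lambda(1-N/r)$, $s=N(1-N/r)$ and $\gamma=2s/r$. The lower bound in (6) becomes

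$$\frac{2\lambda^2(r-N)}{N(r+2)}.\tag{18}$$

Let $P$ project onto a uniformly random $N$-dimensional subspace of $\mathbb R^r$. For a unit vector $z$, the variable $z^\top Pz$ has the $\mathrm{Beta}(N/2,(r-N)/2)$ law. So for any $\Sigma$ of rank $r$, the probe estimator $\frac rNv^\top\Sigma^{1/2}P\Sigma^{1/2}v$ is unbiased, with variance

$$\frac{2(r-N)}{N(r+2)}(v^\top\Sigma v)^2 .$$

This shows that (18) equals $\mathcal R_N$, and it proves the upper bound on the relative variance.

Conversely, take an unbiased estimator for $\Sigma$ with relative constant $c$. Given $J'\in\mathbb R^{r\times d}$, run it on $J=\Sigma^{-1/2}J'$. Each backward product with $J$ costs one with $J'$. The result is an unbiased estimator with factor $c$ for the output matrix $I_r$. Hence $c$ is at least (18) with $\lambda=1$. ∎

## F Proof of Theorem 5.2

We may assume $N<r$. Put $H=\operatorname{tr}\Sigma=1-\|\sigma\|^2$, and restrict all sums to indices with $w_j>0$. For these indices $1/\rho_j=\lambda_j/\tau$, so $\sum_j1/\rho_j\le H/\tau$.

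Since $w_j^2\rho_j\le4/27$, Hölder's inequality gives

$$\Big(\frac{27}4\Big)^{1/3}N\le\sum_j\Big(\frac{w_j}{\rho_j}\Big)^{1/3}=\sum_j\rho_j^{-2/3}a_j^{1/3}\le\Big(\frac H\tau\Big)^{2/3}s^{1/3}.$$

The Cauchy–Schwarz inequality gives

$$N\le\sum_j\sqrt{w_j}=\sum_j\rho_j^{-1/2}a_j^{1/2}\le\Big(\frac{Hs}\tau\Big)^{1/2}.$$

Therefore

$$\frac{\tau^2}s\le\frac{4H^2}{27N^3},\qquad\frac{\tau^2}{s^2}\le\frac{H^2}{N^4}.$$

The first bound of the theorem follows from (7). The second follows from $\mathcal R_N\le2\tau^2/s+200\tau^2/s^2$, which is part of Theorem 4.1.

The uniform distribution on $r+1$ classes has $r$ nonzero eigenvalues, all equal to $1/(r+1)$. With $r=\lceil3N/2\rceil$, the exact value (18) is $\frac8{27}N^{-3}+O(N^{-4})$. ∎

## G Proof of Corollary 5.3

Write $\tau=M^{-\alpha}$. For $1\le M\le r$, comparison of sums with integrals gives

$$\sum_j\big(1-(j/M)^\alpha\big)_+=\frac{\alpha M}{\alpha+1}+O(1).$$

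So for large $N$, the solution of (4) has $M=(1+1/\alpha)N+O(1)<r$. In the same way,

$$s=M\int_0^1y^\alpha(1-y^\alpha)\,dy+O(1)=\frac N{2\alpha+1}+O(1).$$

As $s\to\infty$, Theorem 4.1 gives $\mathcal R_N\sim2M^{-2\alpha}/s$, which is the stated formula. ∎
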